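# Optimal Regret and Nash Equilibrium Seeking for Clusters of High-Order Players with Bounded Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A cluster of $n$th-order integrators ($n\ge2$) with bounded inputs is studied in a multi-cluster game whose other clusters need not follow any protocol. The cluster chooses from a compact convex set, its cost is smooth and convex in its own decision, and each player measures its own gradient. Suppose that the rivals' decisions and their $m$th derivatives are bounded, $0\le m\le n-1$, and that a message crosses the cluster in time $\Delta\le1$. We prove that the optimal worst-case regret over a horizon $T\ge1$ has order
$$T^{\frac{n-m-1}{2n-1}}+\Delta^{m+\frac12}\sqrt T.$$
Thus, without delay, bounded regret can be guaranteed exactly when the cluster's order exceeds its rivals' order by at most one. The delay-free optimum is also found for strongly convex costs. One distributed algorithm attains these bounds without knowing $m$ or $T$. If all clusters use it without delay, and their orders differ by at most one, it converges to the Nash equilibrium of strictly monotone games. Finally, for a scalar bilinear game with $m=\Delta=0$, the exact asymptotics are derived from the porous medium equation, in terms of one variational constant.

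## I. Introduction

In a multi-cluster game, players cooperate inside their clusters and compete across them [2], [3]. Physical players cannot change their decisions at will, which has motivated equilibrium seeking for chains of integrators [4], [5]. Deng and Liu [1] combined the two subjects and proposed an algorithm for multi-cluster games with $n$th-order players.

These works require every competitor to run the prescribed controller. They give a cluster no guarantee if its rivals do something else. They also reach the same kind of conclusion for every order, and so leave open whether high order is a real competitive disadvantage.

The standard unilateral guarantee is regret. In discrete time it has order $\sqrt T$ for convex costs and $\log T$ for strongly convex costs [6], [7]. A first-order learner in continuous time can keep it bounded [8], [9], a property related to passivity [10]. Regret under dynamics is studied in [11], [12], and smooth loss sequences are exploited in [13], [14]. To our knowledge, the optimal regret of an input-limited integrator chain was not known, even for a double integrator.

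The contributions are as follows.

1. We determine the optimal regret as a function of the two orders and the delay (Theorems 1 and 3). Without delay, it has order $T^{1/3}$ for double integrators facing arbitrary rivals. For fourth-order players, as simulated in [1], it has order $T^{3/7}$, $T^{2/7}$, $T^{1/7}$ and $1$ against rivals of orders $0,1,2,3$.
2. One algorithm is optimal for all these rival orders at once and respects the input and set constraints. Under the conditions of Theorem 2, it also seeks the Nash equilibrium.
3. For a scalar bilinear game with an arbitrary rival and no delay, we find the limit of the normalized minimax regret (Theorem 4). The heat equation of discrete-time prediction [19], [20] is replaced by the porous medium equation.

Section II formulates the problem. Section III presents the algorithm, its analysis and the lower bound. Section IV treats the scalar example, and Section V concludes.

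*Notations:* $\|\cdot\|$ is the Euclidean norm, $s_+=\max\{s,0\}$, and $*$ is convolution. A bound $\|v^{(r)}\|\le M$ with $r\ge1$ means that $v^{(r-1)}$ is $M$-Lipschitz. We fix a smooth nondecreasing function $\chi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. The constant $C$ may change from line to line.

## II. Preliminaries and Formulation

### A. Preliminaries

A map $F$ is monotone if $\langle F(x)-F(z),x-z\rangle\ge0$, and strictly monotone if the inequality is strict for $x\ne z$. A function is $\omega$-strongly convex if it remains convex after $\frac\omega2\|\cdot\|^2$ is subtracted. We allow $\omega=0$.

The following Landau–Kolmogorov inequality follows from Taylor's formula and the equivalence of norms on polynomials of bounded degree.

**Lemma 1.** On an interval of length $h$,
$$h^r\sup\|v^{(r)}\|\le C_k\big(\sup\|v\|+h^k\sup\|v^{(k)}\|\big),\qquad 0\le r\le k.$$

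### B. Problem Formulation

Fix one of $N$ clusters. Its players $i=1,\dots,\nu$ start at rest in a compact convex set $K\subset\mathbb R^q$ and must obey
$$x_i^{(n)}=u_i,\qquad \|u_i\|\le U,\qquad x_i\in K,\tag{1}$$
where $n\ge2$ and $U>0$. The decisions of all other clusters form a vector $y(t)$ in a compact set $Y$. Player $i$ has cost $f_i(x_i,y)$ and measures $g_i(t)=\nabla_xf_i(x_i(t),y(t))$. The cost of a common decision $x$ is $f(x,y)=\sum_if_i(x,y)$.

**Assumption 1.** The cluster's graph is undirected and connected, with diameter $d$. Each link has delay $\tau\ge0$, and $\Delta=d\tau\le1$.

**Assumption 2.** Each $f_i$ is $C^n$. For $y\in Y$, $f(\cdot,y)$ is $\omega$-strongly convex on $K$, with $0\le\omega\le1$. The players know $\omega$ and a number
$$M_0\ge1+\max_K\|z\|+\max_{K\times Y}\|\nabla_xf\|.$$

An algorithm is *admissible* if it respects (1), the resulting motion on $[0,t]$ is determined by $y$ on $[0,t]$, and $u_i$ on $[0,t]$ uses each $g_{i'}$ only up to time $t-\tau\,\mathrm{dist}(i,i')$.

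Fix $V>0$. A rival trajectory has *order* $m\ge1$ if $\|y^{(m)}\|\le V$. Every measurable trajectory has order $0$. By Lemma 1, order $m$ implies every lower order, with another $V$.

**Definition 1.** The regret of the cluster is
$$\mathrm{Reg}(T)=\max_{t\le T}\ \max_i\ \max_{z\in K}\int_0^t\big[f(x_i(s),y(s))-f(z,y(s))\big]ds.$$

For $0\le m\le n-1$, put
$$\alpha=\frac{n-m-1}{2n-1},\qquad\beta=\frac{n-m-1}{n+m}.$$
When $\omega=0$, the expression $\min\{T^\alpha,\omega^{-\beta}\}$ means $T^\alpha$.

**Remark 1.** Unlike in [1], gradients are measured and may be shared inside the cluster. The rivals are not asked to report or relay anything.

## III. Main Results

### A. Distributed Algorithm Design

For $\zeta\in\mathbb R^q$ and $\Lambda>0$, let
$$\Phi_0(\zeta,\Lambda)=\max_{z\in K}\Big\{\langle\zeta,z\rangle-\frac\Lambda2\|z\|^2\Big\},$$
with maximizer $\Psi_0(\zeta,\Lambda)$. Let $\Phi$ and $\Psi$ be the convolutions of $\Phi_0$ and $\Psi_0$ with a smooth even probability density supported in the unit ball of $\mathbb R^{q+1}$.

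**Lemma 2.** For $\Lambda\ge4$,
$$\Phi\ge\Phi_0,\qquad\nabla_\zeta\Phi=\Psi\in K,\qquad\partial_\Lambda\Phi\le-\tfrac12\|\Psi\|^2.$$
Every derivative of $\Psi$ of order $1,\dots,n$ is bounded by $C/\Lambda$, where $C$ depends only on $n,q,K$.

*Proof:* The function $\Phi_0$ is jointly convex, with gradient $(\Psi_0,-\frac12\|\Psi_0\|^2)$. Jensen's inequality and the convexity of $K$ give the first three claims. Adding the optimality conditions at two points gives
$$\Lambda\|\Psi_0(\zeta,\Lambda)-\Psi_0(\zeta',\Lambda')\|\le\|\zeta-\zeta'\|+|\Lambda-\Lambda'|\max_K\|z\|.$$
For the last claim, place one derivative on $\Psi_0$ and the others on the density. $\square$

The algorithm has parameters $\gamma>0$ and $L_0\ge4$. Each player first moves along a segment to $\Psi(0,L_0)$, with time profile $\chi(t/t_*)$. The common duration $t_*$ is chosen large enough for (1). This start-up adds only a constant to the regret, and we reset the clock when it ends.

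Afterwards all players follow the same path $x$, with input $u=x^{(n)}$. With $g=\sum_ig_i$, it is defined by
$$\begin{aligned}
&\Gamma^{(n)}=a:=\chi(t)(\omega x-g),\qquad E=\Gamma-Z,\qquad\varepsilon=\min\{1,\|E\|\,\|u\|\},\\
&L(t)=L_0+\int_0^t\chi(t-s-1)\varepsilon(s)\,ds,\qquad\Lambda(t)=L(t)+\omega\int_0^t\chi(s)\,ds,\\
&x=\Psi(\zeta,\Lambda),\qquad\zeta=Z^{(n-1)}.
\end{aligned}\tag{2}$$
Here $a,\Gamma,Z,\varepsilon$ vanish for $t\le0$.

The signal $Z$ is a smooth approximation of $\Gamma$, built step by step. Put
$$k=2n-1,\qquad\lambda(t)=\gamma\Lambda(t),\qquad b(t)=\max\{\Delta,(5+t)^{-2}\}.$$
Start with $t_0=0$ and $P_{-1}=0$. At time $t_l$, try the lengths $h=b(t_l),2b(t_l),4b(t_l),\dots$ in turn. For each, let $P$ be the polynomial of degree less than $k$ that interpolates $\Gamma$ at $t_l-h,\dots,t_l-kh$, and form
$$Z(t)=P_{l-1}(t)+\chi\Big(\frac{t-t_l}h\Big)\big(P(t)-P_{l-1}(t)\big),\qquad t_l\le t\le t_l+h.\tag{3}$$
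Accept the first candidate with $\|Z^{(k)}\|\le\lambda(t_l)$ on this interval. Set $h_l=h$, $P_l=P$ and $t_{l+1}=t_l+h$. Call the step *minimal* if $h_l=b(t_l)$.

Some candidate is accepted, because for large $h$ we have $P=0$ and $Z^{(k)}=O(1/h)$. Only finitely many steps occur in bounded time, and $Z$ is smooth. The measurements used have positive age at least $\Delta$. Hence every player can obtain them by relaying between neighbors and can perform the same computation.

By (2), $0\le\dot L\le1$, $0\le\dot\Lambda\le2$, and the derivatives of $\Lambda$ of orders $1,\dots,n$ are bounded in terms of $n$. In particular,
$$\lambda(s)\le\lambda(t)\le2\lambda(s),\qquad b(t)\le b(s)\le2b(t)\qquad(0\le s\le t\le s+2).\tag{4}$$

**Remark 2.** The map $\Psi$ is a smoothed regularized leader [9], [15]. The growth of $L$ with the accumulated error follows the idea of AdaHedge [16]. Tracking a repeated integral is borrowed from filtering differentiators [17], and the choice of $h$ resembles Lepskii's method [18].

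### B. Regret and Convergence Analysis

Since $x\in K$, we always have $\|\Gamma^{(n)}\|\le M_0$. The next lemma shows that (3) adapts to any further smoothness of $\Gamma$.

**Lemma 3.** There are constants $C,C_1\ge1$, depending only on $n$, with the following property. Suppose that
$$\gamma L_0\ge(2C_1)^{n-1}M_0,\tag{5}$$
and that $\|\Gamma^{(\sigma)}\|\le M$ for some $M>0$ and some integer $n\le\sigma\le k$. Then
$$\begin{aligned}\|E^{(r)}(t)\|&\le CMH(t)^{\sigma-r}&&(0\le r<\sigma),\\ \|Z^{(r)}(t)\|&\le CMH(t)^{\sigma-r}&&(\sigma\le r\le k)\end{aligned}\tag{6}$$
in each of these cases:

(i) $\sigma<k$, $t\ge0$ and $H=\max\{b,\rho\}$, where $\rho=(M/\lambda)^{1/(k-\sigma)}$;

(ii) $\sigma=k$, $t\ge3$, $\lambda(t-3)\ge C_1M$ and $H=b$.

*Proof:* Write $|v|_{t,h}=\max_{r<k}h^r\|v^{(r)}(t)\|$, so that
$$|v|_{t,h}\le\max\{1,h/h'\}^{k-1}|v|_{t,h'}.$$
Let $Q_t$ be the Taylor polynomial of $\Gamma$ at $t$, of degree $\sigma-1$. Then $\|\Gamma(s)-Q_t(s)\|\le M|s-t|^\sigma$.

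Let $P$ be a candidate of length $h$ at $t_l$. Applying this bound at its $k$ interpolation nodes gives
$$|P-Q_t|_{t,h}\le CMh^\sigma\qquad(t_l\le t\le t_l+2h).\tag{7}$$
At $t_l$, the functions $Z$ and $P_{l-1}$ have the same derivatives. By Leibniz's rule and (7), the candidate path therefore satisfies
$$\|Z^{(k)}\|\le Ch^{-k}\big(|Z-Q_{t_l}|_{t_l,h}+Mh^\sigma\big).\tag{8}$$

*Step 1: The error at the start of a step, for $\sigma<k$.*

Fix $t=t_l$ and evaluate $\lambda,\rho$ at $t$. Note that $M\rho^\sigma=\lambda\rho^k$ and that $\|Z^{(k)}\|\le\lambda$ before $t$. At most one step of length at least $\rho$ ends in $(t-\rho,t]$. Let $h'$ be its length, or $h'=0$ if there is none. We claim that
$$|Z-Q_t|_{t,h}\le C\lambda\rho h^{k-1}\qquad\text{for }h\ge\max\{\rho,h'/4\}.\tag{9}$$

If $h'>0$, let $P$ be the polynomial of that step. Since $h'\ge\rho$ and $\sigma\le k-1$, (7) gives
$$|P-Q_t|_{t,h}\le CM(h')^\sigma(4h/h')^{k-1}\le C\lambda\rho h^{k-1}.$$
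Taylor expansion from the end of that step gives $|Z-P|_{t,\rho}\le\lambda\rho^k$. Together these prove (9).

If $h'=0$, each positive $s\in(t-\rho,t]$ lies in a completed step of length less than $\rho$. Taylor expansion from its end, together with (7), gives $\|Z(s)-\Gamma(s)\|\le C\lambda\rho^k$. This is trivial for $s\le0$. Hence $\|Z-Q_t\|\le C\lambda\rho^k$ on $[t-\rho,t]$. Lemma 1 yields $|Z-Q_t|_{t,\rho}\le C\lambda\rho^k$, and (9) follows.

*Step 2: The step lengths, for $\sigma<k$.*

For $h\ge\rho$ we have $Mh^\sigma\le\lambda\rho h^{k-1}$. Thus (8) and (9) bound the candidate's $k$th derivative by $C_1\lambda\rho/h$. Every candidate with $h\ge\max\{C_1\rho,h'/4\}$ passes the test, so
$$h_l\le\max\{\bar h(t_l),h'/2\},\qquad\bar h:=\max\{b,2C_1\rho\}.$$
Suppose that each earlier step has length at most $1$ and at most the value of $\bar h$ at its start. If $h'>0$, that step began after $t_l-2$, so (4) gives $h'\le2\bar h(t_l)$. Hence $h_l\le\bar h(t_l)$.

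Apply this induction first with $(\sigma,M)=(n,M_0)$, for which (5) gives $\bar h\le1$. All steps therefore have length at most $1$. The induction now gives $h_l\le\bar h(t_l)$ for every pair $(\sigma,M)$ in case (i).

*Step 3: The estimates.*

It suffices to show that, throughout step $l$,
$$\|(Z-Q_{t_l})^{(r)}\|\le CMH(t_l)^{\sigma-r}\qquad(0\le r\le k).\tag{10}$$
Then (6) follows from Taylor's formula for $\Gamma$ and (4).

If steps $l-1$ and $l$ are both minimal, their lengths differ by a factor of at most two. By (7), both $|P_{l-1}-Q_{t_l}|_{t_l,h_l}$ and $|P_l-Q_{t_l}|_{t_l,h_l}$ are at most $CMh_l^\sigma$. Formula (3) then gives (10) with $H=b$. For $l=0$, (10) is trivial because $Z=Q_0=0$.

In case (i), suppose that $b(t_l)>4C_1\rho(t_l)$. Then Step 2 and (4) show that both steps are minimal. Otherwise $\bar h$, $H$ and $\rho$ are comparable at $t_l$. Then (10) follows from (9) with $h=\bar h(t_l)$, the bound $\|Z^{(k)}\|\le M\rho^{\sigma-k}$, and Taylor's formula.

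In case (ii), (7) and (8) bound the $k$th derivative of any candidate with $h\ge h_{l-1}/4$ by $C_1M$, provided $C_1$ was chosen large enough. Hence all steps starting from time $t-3$ onward satisfy
$$h_l\le\max\{b(t_l),h_{l-1}/2\},$$
where $h_{-1}=0$. The first of them starts by $t-2$. The lengths at least halve until a step is minimal, so a minimal step starts by $t-1$ and ends by $t$. By (4), all later steps are minimal. Thus (10) holds on the step containing $t$. $\square$

**Theorem 1.** Under Assumptions 1 and 2, there are $\gamma,L_0$, depending only on $n,q,K,U,M_0$, for which the algorithm is admissible and keeps the players in agreement after start-up. For every $0\le m\le n-1$, every rival trajectory of order $m$ and every $T\ge1$,
$$\mathrm{Reg}(T)\le C\Big(\min\{T^\alpha,\omega^{-\beta}\}+\Delta^{m+\frac12}\sqrt T\Big).\tag{11}$$
The constant depends only on $n,q,K,Y,U,V,M_0$ and a bound on the derivatives of $f$ of orders $1,\dots,n$ on $K\times Y$. If $\omega=0$, the same bound holds for $\max_{z\in K}\int_0^T\langle g,x-z\rangle dt$.

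The bound holds path by path, so it covers rivals that react to the cluster.

*Proof:* *Step 1: The input bound.*

Lemma 2 and the chain rule give
$$\|u\|\le\frac C\Lambda\max_{\substack{i_1+\dots+i_r=n\\ i_s\ge1}}\ \prod_{s=1}^r\big(1+\|\zeta^{(i_s)}\|\big).\tag{12}$$
Assume (5) and use Lemma 3 with $(\sigma,M)=(n,M_0)$. Then $\rho\le H\le1$ and $\|\zeta^{(i)}\|\le CH^{1-i}$ for $1\le i\le n$. Therefore
$$\|u\|\le C\rho^{1-n}/\Lambda\le C_2\gamma,$$
where $C_2$ depends only on $n,q,K,M_0$. Choose $\gamma=U/C_2$, and then choose $L_0\ge4$ satisfying (5). This proves admissibility.

The same application of Lemma 3 bounds $E,\dots,E^{(n-1)}$. Lemma 1 bounds $x,\dots,x^{(n)}$. In particular, $\|E\|\,\|u\|\le C\varepsilon$.

*Step 2: The regret is at most $CL(T)$.*

For $z\in K$, strong convexity gives
$$\chi\,[f(x,y)-f(z,y)]\le\langle a,z-x\rangle+\frac{\omega\chi}2\big(\|x\|^2-\|z\|^2\big).$$
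Write $a=\dot\zeta+E^{(n)}$. Since $\dot\Lambda\ge\omega\chi$, Lemma 2 yields
$$\frac d{dt}\Phi(\zeta,\Lambda)\le\langle\dot\zeta,x\rangle-\frac{\omega\chi}2\|x\|^2.$$
Integrating, and using $\Phi\ge\langle\zeta,z\rangle-\frac\Lambda2\|z\|^2$ at time $T$, we obtain
$$\int_0^T\Big[\langle\dot\zeta,z-x\rangle+\frac{\omega\chi}2\big(\|x\|^2-\|z\|^2\big)\Big]dt\le\frac{L(T)}2\|z\|^2+\Phi(0,L_0).$$
Integrate the remaining term by parts $n$ times. Its boundary terms are bounded by Step 1, so
$$\int_0^T\langle E^{(n)},z-x\rangle dt\le C+\int_0^T\|E\|\,\|u\|\,dt\le C+C\int_0^T\varepsilon\,dt.$$
By (2), $\int_0^T\varepsilon\le L(T)+2$. Removing the weight $\chi$ costs a constant, and $L$ is nondecreasing. Hence $\mathrm{Reg}(T)\le CL(T)$. For $\omega=0$, the same computation bounds $\int_0^T\langle g,x-z\rangle dt$.

*Step 3: The growth of $L$.*

Let $y$ have order $m$. By Lemma 1 and the chain rule, $a,\dots,a^{(m)}$ are bounded by a constant $M$. The factor $\chi$ makes this true across $t=0$. Apply Lemma 3 with $\sigma=n+m$. The function $H$ is bounded, and wherever (6) holds,
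$$\|E\|\le CH^{n+m},\qquad\|\zeta^{(i)}\|\le CH^{-(i-m-1)_+}\quad(1\le i\le n).$$
In (12) we have $\sum_s(i_s-m-1)_+\le n-m-1$. Thus $\|u\|\le CH^{m+1-n}/\Lambda$, and
$$\varepsilon\le CH^{2m+1}/\Lambda.$$
For $m<n-1$, put $p=1/\beta>1$. The last bound becomes
$$\varepsilon\le C\Lambda^{-p}+Cb^{2m+1}/\Lambda.\tag{13}$$
For $m=n-1$, case (ii) of Lemma 3 and $\dot\Lambda\le2$ give (13) without its first term, once $\Lambda$ exceeds a constant. In that case omit all terms containing $p$ below.

The derivative $\dot L(t)$ is an average of $\varepsilon$ over $[t-2,t-1]$. Let $\ell$ exceed a sufficiently large constant $\ell_0\ge L_0$. Whenever $L(t)\ge\ell$, we have $\Lambda(t)\ge(\ell+\omega t)/2$. Integrating $\dot L$ over these times, with (4) and (13), gives
$$L(T)\le\ell+C+C\min\{T\ell^{-p},\ \ell^{1-p}/\omega\}+C\Delta^{2m+1}T/\ell.$$
Since $\alpha=1/(p+1)$, the choice $\ell=\ell_0+\min\{T^\alpha,\omega^{-\beta}\}+\Delta^{m+1/2}\sqrt T$ gives $L(T)\le C\ell$. This proves (11). $\square$

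Now consider all clusters, marked by superscripts $j$. Let $\mathbf K=K^1\times\dots\times K^N$. For $\mathbf z\in\mathbf K$, let $F(\mathbf z)$ stack the gradients $\nabla_xf^j$, evaluated when the players of each cluster choose their component of $\mathbf z$. By convexity, $\mathbf x^*$ is a Nash equilibrium exactly when $\langle F(\mathbf x^*),\mathbf z-\mathbf x^*\rangle\ge0$ on $\mathbf K$. Such a point exists by compactness and continuity. Let $\mathbf x(t)$ collect one player's decision from each cluster.

**Theorem 2.** Suppose that every cluster satisfies Assumptions 1 and 2 with $\Delta=0$, and runs the algorithm with $\omega=0$. Suppose that the orders $n^j\ge2$ differ by at most one. Then all regrets are bounded. If $F$ is monotone, the time average $\bar{\mathbf x}(T)$ satisfies
$$\max_{\mathbf z\in\mathbf K}\langle F(\mathbf z),\bar{\mathbf x}(T)-\mathbf z\rangle=O(1/T).$$
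If $F$ is strictly monotone, all decisions converge to the Nash equilibrium.

*Proof:* The closed loop is well defined, because on bounded time intervals the age of the measurements used is bounded away from zero. By (1) and Lemma 1, cluster $j$ faces a trajectory of order $n^j-1$. Theorem 1 bounds its regret. Summing the last assertion of that theorem over $j$ gives
$$\int_0^T\langle F(\mathbf x),\mathbf x-\mathbf z\rangle dt\le C\qquad(T\ge0,\ \mathbf z\in\mathbf K).$$
Under monotonicity, $F(\mathbf x)$ may be replaced by $F(\mathbf z)$, which gives the second claim.

Under strict monotonicity, take $\mathbf z=\mathbf x^*$. The integrand is nonnegative and vanishes only at $\mathbf x=\mathbf x^*$. It is uniformly continuous in time, so it tends to zero by Barbalat's lemma. Compactness gives $\mathbf x(t)\to\mathbf x^*$. $\square$

### C. Optimality

Take $K=Y=[-1,1]$ and any graph satisfying Assumption 1. Label an endpoint of a diameter as player 1, and set
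$$f_1=\frac\omega{2\nu}x^2-xy,\qquad f_i=\frac\omega{2\nu}x^2\quad(i>1).\tag{14}$$
If the rival's cost is $\frac\omega2y^2+xy$, this is a monotone game, strongly so when $\omega>0$.

**Theorem 3.** Let $0\le m\le n-1$, $0\le\omega\le1$ and $T\ge1$. For every admissible algorithm in (14), even one that knows the game, $m$ and $T$, some rival trajectory of order $m$ gives
$$\mathrm{Reg}(T)\ge c\min\{T^\alpha,\omega^{-\beta}\}.$$
If $\omega=0$, some such trajectory gives $\mathrm{Reg}(T)\ge c\,(T^\alpha+\Delta^{m+1/2}\sqrt T)$. Here $c>0$ depends only on $n,m,U,V$.

Consequently, (11) is optimal up to a constant factor whenever $\Delta=0$ or $\omega=0$.

*Proof:* Fix a smooth $\vartheta$ supported in $(0,1)$, with $0\le\vartheta\le1$, $|\vartheta^{(m)}|\le V$ and $\bar\vartheta=\int\vartheta>0$. For $h\le1$, an integer $I\ge1$ with $t=Ih\le T$, and independent uniform signs $\epsilon_l$, put
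$$y(s)=h^m\sum_{l=0}^{I-1}\epsilon_l\,\vartheta(s/h-l).$$
Every realization has order $m$.

On $[lh,(l+1)h]$, the decision $x_i$ is within $Uh^n$ of its Taylor polynomial of degree $n-1$ at $lh$. That polynomial is independent of $\epsilon_l$. Hence
$$\mathbb E\int_0^tf(x_i,y)\,ds\ge-U\bar\vartheta\,th^{n+m}.$$
The second and fourth moments give $\mathbb E|\sum_l\epsilon_l|\ge\sqrt I/2$. Comparing with $z=z_0\,\mathrm{sign}\sum_l\epsilon_l$, where $0\le z_0\le1$, we obtain
$$\mathbb E\,\mathrm{Reg}(T)\ge\bar\vartheta h^m\Big(\frac{z_0}2\sqrt{th}-Uth^n\Big)-\frac\omega2z_0^2t.\tag{15}$$

First take $I=1$ and $z_0=\bar\vartheta h^m/2$. The right side is at least $\bar\vartheta^2h^{2m+1}/8-U\bar\vartheta h^{n+m+1}$. Since $n>m$, a small fixed $h$ gives a positive constant lower bound.

Next fix $h_*\le1$ with $Uh_*^{n-1/2}\le1/4$. For $1\le t\le T$, choose $I$ so that
$$\tfrac12h_*t^{-1/(2n-1)}\le h\le h_*t^{-1/(2n-1)}.$$
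With $z_0=1$, (15) is at least $c_1t^\alpha-\omega t/2$ for a constant $c_1>0$. Take $t=\min\{T,(c_1/\omega)^{1/(1-\alpha)}\}$ and note that $\alpha/(1-\alpha)=\beta$. If $t\ge1$, the first claim follows. Otherwise $\omega>c_1$, and the constant lower bound suffices.

Finally let $\omega=0<\Delta$. Take $h=\Delta$, $I=\lfloor T/\Delta\rfloor$, $z_0=1$, and a player $i$ at distance $d$ from player 1. Only player 1 measures anything about $y$. Thus $x_i$ on the $l$th interval is independent of $\epsilon_l$, and the term containing $U$ disappears from (15). This gives the lower bound $c\Delta^{m+1/2}\sqrt T$. The larger of the two lower bounds is at least half their sum. $\square$

**Remark 3.** Fixed linear controllers do not give such guarantees. In (14) with $\nu=1$, suppose that a proper linear controller makes $y\mapsto x$ a stable nonzero transfer function $\mathcal H$. This includes the design of [1] with stabilizing gains. Its relative degree is at least two, so $\int_{\mathbb R}\mathrm{Re}\,\mathcal H(\mathrm is)\,ds=0$, and the real part is negative at some nonzero frequency. A small sinusoid at that frequency gives positive average cost, whereas $z=0$ costs nothing. The regret then grows linearly.

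## IV. An Example with Exact Asymptotics

Consider (14) with $\nu=1$, $U=1$ and $\omega=m=\Delta=0$, starting at rest at $0$. In this section
$$\alpha=\frac{n-1}{2n-1},\qquad p=\frac n{n-1},\qquad G(t)=\int_0^ty,$$
and $G=0$ at negative times. A *strategy* is a causal map from measurable functions $|y|\le1$ to inputs $|u|\le1$. Since the rival can switch to $y=0$ at any time, the minimax regret is
$$\mathcal R(T)=\inf\sup_y\Big\{|G(T)|-\int_0^Txy\Big\},$$
where the infimum is over strategies that keep $|x|\le1$.

Dropping the constraint on $x$, define for $\eta>0$
$$A_\eta(B)=\inf\sup_y\Big\{\frac\eta2G(B)^2-\int_0^Bxy\Big\},\qquad c_n=\sup_{B>0}\frac{A_1(B)}B.$$
Rescaling time by $h=\eta^{1/(n-1)}$ and $x$ by $h^n$ gives
$$A_\eta(B)=h^{n+1}A_1(B/h)\le c_n\eta^pB.\tag{16}$$

The choice $y=1$ gives $A_1(B)\ge B^2/2-B^{n+1}/(n+1)!$, so $c_n>0$. Let $\varphi$ be a smooth probability density supported in $[0,\ell]$, with $\ell$ large enough that $\|\varphi^{(n-1)}\|_{L^1}\le1$. The strategy $x=\varphi*G$ has payoff $\int_0^By(G-x)\le\ell B$, so $c_n<\infty$.

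Let $w$ be the even convex function with
$$w''(s)=\Big[\frac\alpha{2n}(s_0^2-s^2)_+\Big]^{n-1},\qquad w(s)=|s|\quad(|s|\ge s_0),$$
where $s_0$ is fixed by $\int w''=2$. Then
$$\alpha(w-sw')=(w'')^p,\tag{17}$$
because both sides have derivative $-\alpha sw''$ and vanish for $|s|\ge s_0$. Also $|w'|\le1$ and $|s|\le w(s)\le|s|+w(0)$.

The function $w''$ is the Barenblatt profile of the porous medium equation with exponent $p$ [21]. That equation also arises in martingale transport [22].

The next lemma allows strategies for $A_\eta$ to be concatenated.

**Lemma 4.** Let $0<\delta<1$ and $\bar\eta>0$. Let $\varphi$ be a smooth probability density supported in $[0,\ell]$ with $\bar\eta\|\varphi^{(n-1)}\|_{L^1}\le\delta$. For all sufficiently large $B$ and all $0<\eta\le\bar\eta$, there is a causal map $y\mapsto v$ on $[0,B]$ such that $v$ is at rest at $0$ at both ends, $|v^{(n)}|\le1+2\delta$, and
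$$\int_0^By(e-v)\le(c_n\eta^p+\delta)B,\qquad e:=\eta(G-\varphi*G).$$

*Proof:* Put $B'=B+B^{3/4}$. By (16), and because $y$ can be switched off, some strategy guarantees
$$J(t):=\int_0^ty(\eta G-x)\le\bar J:=c_n\eta^pB'+1\qquad(t\le B').$$
Let $D=x-\eta\varphi*G$. Then $\dot J=y(e-D)$, $|e|\le\bar\eta\ell$ and $|D^{(n)}|\le1+\delta$. Define
$$\Theta(t)=\max_{r<n}|D^{(r)}(t)|^{1/(n-r)}.$$
We have $\Theta(0)=0$. Differentiating a term that attains the maximum shows that $\Theta$ is $2$-Lipschitz.

We claim that, for some $c_0>0$ and all large $B$,
$$J(t)\le\bar J-c_0B^{3/2}\qquad\text{if }t\le B\text{ and }\sqrt B\le\Theta(t)\le B^{3/4}.\tag{18}$$
Let $P$ be the Taylor polynomial of $D$ at $t$, of degree $n-1$. Let $\Theta=\Theta(t)$ and $0<\kappa\le1$. On $[t,t+\kappa\Theta]$, norm equivalence and Taylor's formula give
$$\int|P|\ge c'\kappa^n\Theta^{n+1},\qquad\int|D-P|\le2\kappa^{n+1}\Theta^{n+1},$$
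with $c'>0$ depending only on $n$. The second bound holds for every continuation of $y$. Choose $\kappa=\min\{1,c'/4\}$. The continuation $y=-\mathrm{sign}\,P$ raises $J$ by at least $\frac12c'\kappa^n\Theta^{n+1}-\bar\eta\ell\Theta$. Since $J$ cannot exceed $\bar J$ and $n+1\ge3$, (18) follows.

Fix an integer $S$. For $1\le s\le S$, let $\Theta_s=2^s\sqrt B$, and let $\theta_s$ be the first time at which $\Theta=\Theta_s$, or $\infty$ if there is none. Set $v=\psi D$, where $\psi=\psi_1\psi_2$ and
$$\psi_1(t)=\chi\Big(\frac{B-t}{B^{3/4}}\Big),\qquad\psi_2(t)=1-\frac1S\sum_{s=1}^S\chi\Big(\frac{4(t-\theta_s)}{\Theta_s}\Big).$$
This map is causal, and $v$ is at rest at $0$ at both ends.

During the $s$th transition of $\psi_2$, we have $\Theta_s/2\le\Theta\le3\Theta_s/2$. Hence the transitions are disjoint and $\Theta^r|\psi_2^{(r)}|\le C/S$ for $1\le r\le n$. Wherever $\psi_2>0$, we have $\Theta\le2\Theta_S$, so $\Theta^r|\psi_1^{(r)}|=o(1)$ as $B\to\infty$. Since $|D^{(n-r)}|\le\Theta^r$, Leibniz's rule gives
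$$|v^{(n)}|\le1+\delta+C/S+o(1).$$
This is at most $1+2\delta$ if first $S$ and then $B$ are large.

Finally, $-\dot\psi$ is a probability density on $[0,B]$, and
$$\int_0^By(e-v)=\int_0^B(-\dot\psi)J+\int_0^B(1-\psi)ye.$$
If $\theta_1>B-2B^{3/4}$, this is at most $\bar J+2\bar\eta\ell B^{3/4}$. Otherwise $-\dot\psi$ gives mass $1/S$ to the first transition, where (18) holds. The integral is then at most $\bar J-c_0B^{3/2}/S+\bar\eta\ell B$. Both bounds suffice for large $B$. $\square$

**Theorem 4.** In this scalar game, for every $n\ge2$,
$$\lim_{T\to\infty}\frac{\mathcal R(T)}{T^\alpha}=w(0)\,c_n^\alpha.$$
In particular, for a double integrator, $\mathcal R(T)\sim\frac38(18c_2T)^{1/3}$.

*Proof:* *Step 1: Rescaling.*

Put $X=T^{n/(2n-1)}$. Measure time in units of $X^{-1/n}$ and decisions in units of $X^{-1}$. The input bound is unchanged, the horizon becomes $X^2$, and the constraint becomes $|x|\le X$. Moreover,
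$$\frac{\mathcal R(T)}{T^\alpha}=X^{-2}\inf\sup_y\Big\{X|G(X^2)|-\int_0^{X^2}xy\Big\}.$$
For $c>0$ and $0<\delta<1$, define
$$W(t,G)=X^2\varrho\,w\Big(\frac G{X\varrho}\Big),\qquad\varrho=\big[c(1+\delta-t/X^2)\big]^\alpha.$$
By (17), $W_t=-c\,W_{GG}^{\,p}$. Also,
$$W(0,0)=X^2w(0)[c(1+\delta)]^\alpha,\qquad0\le W(X^2,G)-X|G|\le X^2w(0)(c\delta)^\alpha.\tag{19}$$
The function $w''$ is Lipschitz and compactly supported. Hence $0\le W_{GG}\le\bar\eta$ for some $\bar\eta$ independent of $X$, the Lipschitz constant of $W_{GG}$ is $O(1/X)$, and $W_{Gt}=O(1/X)$. Here and below, implied constants may depend on all parameters except $X$.

Put $\Sigma(t)=W(t,G(t))-\int_0^txy$. We divide time into blocks and write $\eta$ for the value of $W_{GG}$ at the start of a block.

*Step 2: The lower bound.*

Take $c<c_n$ and $B$ with $A_1(B)>cB$. Given a strategy, construct $y$ block by block.

If $\eta\le\delta$, play $y=0$ for one unit of time. Then $\Sigma$ falls by at most $c\delta^p+O(1/X)$.

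If $\eta>\delta$, use a block of length $hB$, where $h=\eta^{1/(n-1)}$. Let $G_0$ be the increment of $G$ over the block, and evaluate $W_G$ at its start. The increment of $\Sigma$ is
$$-c\eta^phB+\Big[W_GG_0+\frac\eta2G_0^2-\int xy\Big]+O(1/X).$$
On this block write $x=P+x^0[y]$. The polynomial $P$ is fixed by the past, and $x^0[y]$ starts at rest at $0$. The average of the bracket over $y$ and $-y$ equals
$$\frac\eta2G_0^2-\int y\,\frac{x^0[y]-x^0[-y]}2.$$
The fraction is a strategy for $A_\eta(hB)$, and $A_\eta(hB)>c\eta^phB$ by (16). Thus some $y$ makes the increment of $\Sigma$ at least $-O(1/X)$.

There are $O(X^2)$ blocks. Playing $y=0$ on the last incomplete block, we obtain
$$\Sigma(X^2)\ge W(0,0)-c\delta^pX^2-O(X).$$
Use (19), and let $X\to\infty$, $\delta\to0$ and $c\to c_n$ in that order.

*Step 3: The upper bound.*

Take $c=c_n$. Choose a density $\varphi$ as in Lemma 4 with $(\bar\eta+1)\|\varphi^{(n-1)}\|_{L^1}\le\delta$. Choose $B\ge2(\bar\eta+1)\ell^2/\delta$ large enough for that lemma. Let $\xi(t)=W_G(t,G(t))$, extended by $0$ to negative times. Then $|\xi|\le X$ and $\dot\xi=W_{GG}\,y+O(1/X)$.

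Use blocks of length $B$ and play
$$x=\varphi*\xi+v.$$
On complete blocks with $\eta\ge\delta/\ell$, take $v$ from Lemma 4, with time and $G$ restarted at the beginning of the block. On other blocks take $v=0$.

For large $X$, the input is at most $1+3\delta$. Where $v=0$, we have $|x|\le X$. Where $\eta\ge\delta/\ell$, the value of $|w'|$ at the start of the block is bounded away from $1$, uniformly in $X$. On that block $x$ stays within $O(1)$ of the initial value of $\xi$. Hence $|x|\le X$ there as well.

On every complete block, $\int y(e-v)\le(c_n\eta^p+\delta)B$. This follows from Lemma 4, or from $|e|\le\delta$ when $\eta<\delta/\ell$. After the first $\ell$ time units of the block, $\xi-\varphi*\xi=e+O(1/X)$. During those first units, both $\xi-\varphi*\xi$ and $e$ are bounded by $(\bar\eta+1)\ell$. Since $\dot\Sigma=W_t+y(\xi-x)$, each complete block raises $\Sigma$ by at most $2\delta B+O(1/X)$. Therefore
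$$\Sigma(X^2)\le W(0,0)+2\delta X^2+O(X).$$
By (19), this bounds the regret under the input limit $1+3\delta$. Slowing time by the factor $(1+3\delta)^{1/n}$ restores the limit $1$, and multiplies both horizon and regret by that factor. Letting $X\to\infty$ and then $\delta\to0$ proves the upper bound.

For $n=2$, we have $s_0^3=18$ and $w(0)=3s_0/8$. $\square$

## V. Conclusions

For smooth convex costs, bounded inputs and exact gradient measurements, this paper has determined how the order of a cluster limits its guarantee against its rivals. Without delay, an excess of one order costs only bounded regret, and each further order adds $1/(2n-1)$ to the optimal exponent. One distributed algorithm attains these bounds and, under the conditions of Theorem 2, reaches the Nash equilibrium.

No exponential convergence rate is claimed, and (11) is not claimed to be tight when $\omega$ and $\Delta$ are both positive. A closed form for $c_n$ and exact asymptotics for $m\ge1$ remain open.
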